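# Kernel Sums of Squares Can Represent All Smooth Positive Functions Exactly up to Dimension Eight

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel Sum-of-Squares (SoS) model writes a nonnegative function as $\langle\phi(x),Q\phi(x)\rangle$, where $\phi$ is the feature map of a bounded kernel and $Q$ is a positive semidefinite Hilbert–Schmidt operator. We prove an analogue of Hilbert's 1888 theorem for these models: some kernel on $[-1,1]^d$ represents every smooth nonnegative function if and only if $d\le 8$. Matérn kernels of low order do so, with the norm of $Q$ controlled by seven derivatives of the target and no condition on its zeros. From dimension nine on, every bounded kernel fails. More generally, for $2\le p<\infty$, operators in the Schatten $p$-class suffice if and only if $d<4p+1$. We deduce learning rates that hold for all smooth nonnegative targets.

## 1 Introduction

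This paper determines when a kernel SoS model can contain every smooth nonnegative function. Bagnell and Farahmand [1] introduced these models in order to build positivity into a convex learning method. They replaced the monomials of polynomial SoS by the features of a reproducing kernel Hilbert space (RKHS), so that the features could be chosen to represent the target well. They left open how rich the resulting class is.

For polynomials the answer is classical. Hilbert [6] found exactly the degrees and dimensions in which nonnegative polynomials are sums of squares. One exception is the form of Choi and Lam [4],

$$q(z)=z_0^4+z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2-4z_0z_1z_2z_3, \tag{1}$$

which is nonnegative by the AM–GM inequality. Smooth squares do not remove the obstruction. Fefferman and Phong [5] showed that nonnegative $C^{3,1}$ functions are sums of squares of $C^{1,1}$ functions, but Bony et al. [2] showed that $C^2$ squares do not suffice for $d\ge4$, even for $C^\infty$ targets. A Sobolev RKHS requires more than $d/2$ derivatives.

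For kernels, Marteau-Ferey et al. [9] proved that universal kernels give a dense class of nonnegative functions. Density does not bound the operator $Q$, whose norm governs the learning guarantees. The existing bounds assume that the target is a sum of smooth squares, as in Rudi and Ciliberto [12], or that its zeros are nondegenerate, cf. Rudi et al. [13], Marteau-Ferey et al. [10]. The sharp degree bounds of Zhao and Gan [16] need no such assumption, but concern polynomial or trigonometric features and targets with a positive margin.

We show that these assumptions can be removed when $d\le8$, and that no choice of kernel removes them when $d\ge9$. The positive half refines the Fefferman–Phong induction. We count its pieces at each scale and use their orthogonality in the RKHS.

The negative half is closest to the work of Scheiderer [14], who proved that outside Hilbert's cases no finite semidefinite program describes the nonnegative polynomials. We borrow his idea that Hilbert's obstruction applies at generic points where the features are smooth. He obtains smoothness from algebraic geometry, which is unavailable for infinitely many measurable features. We obtain it from the classical smoothing property of the Radon transform, cf. Natterer [11]. The lower bounds of Lee et al. [8] and Kothari and Lin [7] also allow arbitrary features, but concern the size of finite programs as the number of Boolean variables grows.

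We state the theorem in Section 2.2 and prove its two halves in Sections 2.3 and 2.4. We then derive learning rates (Section 3) and give examples (Section 4).

## 2 Representing Positive Functions in an RKHS

### 2.1 Kernels and Gram Operators

Let $\mathcal X=[-1,1]^d$. By a *kernel* we mean $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a bounded Borel map into a separable real Hilbert space $\mathcal H$. No continuity is assumed.

We write $\|Q\|_p$ for the Schatten norm of an operator, that is, the $\ell^p$ norm of its singular values, and $\langle Q,X\rangle=\operatorname{tr}(QX)$. For a positive semidefinite (PSD) operator $Q$, let $f_Q(x)=\langle\phi(x),Q\phi(x)\rangle$. We call $Q$ a *Gram operator* of $f_Q$, and define

$$[f]_{K,p}=\inf\{\|Q\|_p:\ Q\succeq0,\ f_Q=f\text{ on }\mathcal X\},\qquad\inf\emptyset=\infty .$$

Compressing $Q$ to the closed span of $\phi(\mathcal X)$ shows that this quantity depends only on $K$. It is finite exactly when $f=\sum_ig_i^2$ for orthogonal functions $g_i$ in the RKHS with $\sum_i\|g_i\|^{2p}<\infty$. The Kernel SoS space $\mathcal S$ of [1] takes $Q$ in $\mathcal H\otimes\mathcal H$, which is the case $p=2$.

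For $\tau>0$, let $Q^\tau$ be the part of $Q$ with eigenvalues greater than $\tau$. If $2\le p<\infty$ and $\|Q\|_p<\infty$, then $Q^\tau$ has finite rank and

$$\|Q-Q^\tau\|_\infty\le\tau,\qquad\|Q^\tau\|_2^2\le\tau^{2-p}\|Q\|_p^p. \tag{2}$$

We denote by $K_\nu$ the Matérn kernel of order $\nu>0$, normalized by $K_\nu(x,x)=1$. Its RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm [15].

### 2.2 Representation Theorem for Kernel SoS

**Theorem 1** (Representation Theorem). *Let $2\le p<\infty$.*

*(a) Suppose that $d<4p+1$. Let $0<\nu<2-\frac{d-1}{2p}$, and let $k\ge\max\{3,\nu+d/2\}$ be an integer. There is a constant $C$ such that every nonnegative $f\in C^{k+2}([-2,2]^d)$ satisfies*

$$[f]_{K_\nu,p}\le C\|f\|_{C^{k+2}}.$$

*(b) Suppose that $d\ge4p+1$, and let $K$ be any kernel on $\mathcal X$. There is a nonnegative $f\in C_c^\infty(\mathbb R^d)$ with $[f]_{K,p}=\infty$. Moreover, there is no norm $\|\cdot\|_*$ on the space of polynomials such that $[f]_{K,p}\le\|f\|_*$ for all polynomials that are nonnegative on $\mathbb R^d$.*

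For $p=2$, part (a) applies to $d\le8$ with $\nu<(9-d)/4$ and $f\in C^7$, and part (b) applies to $d\ge9$.

Targets that are nonnegative only on $\mathcal X$ are covered by a change of variables. Apply (a) to $t\mapsto f(\sin(\pi t/2))$, with the sine taken coordinatewise. The resulting kernel is $K_\nu(\frac2\pi\arcsin x,\frac2\pi\arcsin x')$.

### 2.3 Construction of the Gram Operator

Fix $k\ge3$ and $p\ge2$. Constants in this section depend only on $d,k,p,\nu$. For a vector-valued $C^k$ function $g$, define its size at scale $2^{-j}$ by

$$E_j[g](x)=\sum_{|\alpha|\le k}2^{-2j|\alpha|}|\partial^\alpha g(x)|^2 .$$

A *partition at scale $r$* is a family $\zeta_a(x)=\zeta(x/r-a)$, $a\in\mathbb Z^d$, where $\zeta\in C_c^\infty$ is fixed and $\sum_a\zeta_a^2=1$.

**Proposition 2.** *Let $f\ge0$ be supported in $[-2,2]^d$, with $\|f\|_{C^{k+2}(\mathbb R^d)}\le1$. There are compactly supported $C^k$ maps $g_n:\mathbb R^d\to\mathbb R^{N_n}$, $n\ge0$, such that*

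$$f=\sum_{n\ge0}|g_n|^2,\qquad\|E_n[g_n]\|_{L^p}\le C(1+n)^d\,2^{-n(4+1/p)}.$$

*Proof.* We use induction on $d$. For $d=0$, take $g_0=\sqrt f$.

(Choice of Scales) For $j\ge0$ write $r=2^{-j}$, and define

$$m_j(x)=r^4\big(|\nabla^4f(x)|+r\big),\qquad U_j=\{x:\ f(x)\le m_j(x),\ \ r^2|\nabla^2f(x)|\le m_j(x)\}.$$

Here $|\nabla^2f|$ is the operator norm. Since $\nabla^5f$ is bounded, $m_j$ changes by a bounded factor over distances $O(r)$. It is also comparable to $m_{j-1}$. We claim that

$$r^i|\nabla^if|\le Cm_j,\qquad0\le i\le k+2, \tag{3}$$

within distance $4r$ of $U_{j-1}$ if $j\ge1$, and everywhere if $j=0$.

This is immediate for $j=0$ or $i\ge4$. Let $x\in U_{j-1}$. For $|v|\le1$, the function $f(x+rv)$ differs from its cubic Taylor polynomial by $O(m_j(x))$. The even part of that polynomial is $O(m_j(x))$ by the definition of $U_{j-1}$. Nonnegativity at $v$ and $-v$ gives the same bound for the odd part, and hence for its coefficients. This proves (3) at $x$, and Taylor's formula extends it to the neighborhood.

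Choose smooth $\chi_j:\mathbb R^d\to[0,\pi/2]$ that equals $\pi/2$ on $U_j$, vanishes at distance at least $r$ from $U_j$, and satisfies $|\nabla^i\chi_j|\le Cr^{-i}$ for $i\le k$. Put

$$\psi_j=\cos\chi_j\prod_{l<j}\sin\chi_l .$$

Leibniz's rule gives $|\nabla^i\psi_j|\le C(\sum_{l\le j}2^l)^i\le Cr^{-i}$. Also $\sum_{j\le J}\psi_j^2=1-\prod_{j\le J}\sin^2\chi_j$. If $f(x)>0$, then $\chi_j(x)=0$ for large $j$, because $f\le C2^{-4j}$ on $U_j$. Therefore

$$f=\sum_{j\ge0}\psi_j^2f .$$

If $\psi_j(x_0)\ne0$, then $x_0\notin U_j$, so $x_0$ belongs to the support of $f$. For $j\ge1$ it is also within $2r$ of $U_{j-1}$. By (3), the nonnegative function

$$\varphi(v)=f(x_0+rv)/m_j(x_0)$$

has bounded $C^{k+2}$ norm on the unit ball, and $\max\{\varphi(0),|\nabla^2\varphi(0)|\}>1$.

(Local Step) This is the dimension reduction of Fefferman and Phong. We show that there is a constant $\rho\in(0,1)$ such that, on $|v|\le\rho$,

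$$\varphi=\sum_{i\ge0}|h_i|^2,\qquad\|E_i[h_i]\|_{L^p(|v|\le\rho)}\le C(1+i)^{d-1}2^{-i(4+1/p)}. \tag{4}$$

Let $c_0>0$ be a small constant. If $\varphi(0)\ge c_0$, take $h_0=\sqrt\varphi$ on a sufficiently small ball.

Otherwise, nonnegativity and Taylor's formula give $|\nabla\varphi(0)|\le C\sqrt{c_0}$. The inequality $\varphi(v)+\varphi(-v)\ge0$ at $|v|=c_0^{1/4}$ gives $\nabla^2\varphi(0)\succeq-C\sqrt{c_0}\,I$. Thus the Hessian has an eigenvalue greater than $1$. After a rotation, write $v=(v_1,v')$, where $\partial_1^2\varphi\ge1/2$ on a neighborhood of $0$ whose size does not depend on $c_0$.

For small $c_0$ and $\rho$, the equation $\partial_1\varphi=0$ has a unique solution $v_1=Y(v')$ in this neighborhood whenever $|v'|\le2\rho$. The implicit function theorem bounds $Y$ in $C^{k+1}$. Taylor's formula gives

$$\varphi(v)=(v_1-Y(v'))^2H(v)+F(v'),$$

where

$$F(v')=\varphi(Y(v'),v')\ge0,\qquad H(v)=\int_0^1(1-t)\,\partial_1^2\varphi\big(Y+t(v_1-Y),v'\big)\,dt\ge\tfrac14 .$$

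The first term is the square of a function bounded in $C^k$. The function $F$ is bounded in $C^{k+2}$, because $\nabla F=(\nabla_{v'}\varphi)(Y,v')$. Multiply $F$ by a nonnegative cutoff equal to $1$ on $|v'|\le\rho$, and apply the induction hypothesis. Appending the first square to the piece of index $0$ proves (4).

(Counting) Take a partition at a scale proportional to $r$ whose supports have diameter less than $\rho r$. Keep the finitely many indices $a$ for which $\zeta_a\psi_j\not\equiv0$, and choose $x_a$ where this product is nonzero. Let $W$ be the union of the corresponding supports. It lies in a fixed bounded set, and (3) gives $|\nabla^3f|<C_1r$ on $W$ for a constant $C_1$.

Let $u$ be a third-order partial derivative of $f$, and let $\tilde u$ be its truncation to $[-C_1r,C_1r]$. Integration by parts gives

$$\int_W|\nabla u|^2\le\int\nabla\tilde u\cdot\nabla u=-\int\tilde u\,\Delta u\le Cr .$$

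As $p\ge2$ and $\nabla^4f$ is bounded, it follows that

$$\sum_ar^dm_j(x_a)^p\le C\int_Wm_j^p\le Cr^{4p}\int_W\big(|\nabla^4f|^2+r^2\big)\le Cr^{4p+1}. \tag{5}$$

(Assembly) Let $h_{a,i}$ be the functions in (4) for $x_0=x_a$. Form the vector

$$g_{j,i}(x)=\Big(\sqrt{m_j(x_a)}\,\psi_j(x)\,\zeta_a(x)\,h_{a,i}\big((x-x_a)/r\big)\Big)_a .$$

Then $\psi_j^2f=\sum_i|g_{j,i}|^2$. Leibniz's rule and the bounded overlap of the supports give

$$\|E_{j+i}[g_{j,i}]\|_{L^p}^p\le C\sum_ar^dm_j(x_a)^p\,\|E_i[h_{a,i}]\|_{L^p(|v|\le\rho)}^p .$$

By (4) and (5), this is at most $C(1+i)^{(d-1)p}2^{-(j+i)(4p+1)}$. Take $g_n=(g_{j,n-j})_{0\le j\le n}$ and use the triangle inequality. □

The next lemma converts each scale into a Gram operator. Splitting a square into many localized squares makes their costs add in $\ell^p$.

**Lemma 3.** *If $\nu+d/2\le k$ and $g$ is a compactly supported vector-valued $C^k$ function, then for every $j\ge0$,*

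$$\big[\,|g|^2\,\big]_{K_\nu,p}\le C\,2^{j(2\nu+d/p)}\|E_j[g]\|_{L^p}.$$

*Proof.* Put $r=2^{-j}$ and $\sigma=\nu+d/2$. Let $\mathcal H_r$ be $H^k(\mathbb R^d)$ with squared norm $\int E_j[u]$. The inclusion $J:\mathcal H_r\to H^\sigma$ has norm at most $Cr^{-\sigma}$, since $(1+|\xi|^2)^\sigma\le r^{-2\sigma}(1+r^2|\xi|^2)^k$.

Take a partition at scale $r$. On $\mathcal H_r$ define $Q_a=\sum_l(\zeta_ag_l)\otimes(\zeta_ag_l)$, where the $g_l$ are the components of $g$. By Hölder's inequality,

$$\|Q_a\|_p\le\operatorname{tr}Q_a\le C\int_{\operatorname{supp}\zeta_a}E_j[g]\le Cr^{d-d/p}\|E_j[g]\|_{L^p(\operatorname{supp}\zeta_a)} .$$

The indices split into a bounded number of families with pairwise disjoint supports. Within each family the $Q_a$ have orthogonal ranges. Hence $\|\sum_aQ_a\|_p\le Cr^{d-d/p}\|E_j[g]\|_{L^p}$.

The operator $J(\sum_aQ_a)J^*$ is a Gram operator of $\sum_a\zeta_a^2|g|^2=|g|^2$. Its norm is at most $Cr^{-2\sigma+d-d/p}\|E_j[g]\|_{L^p}$, as required. □

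*Proof of Theorem 1(a).* Multiply $f$ by a fixed nonnegative cutoff equal to $1$ on $\mathcal X$, normalize, and apply Proposition 2. Lemma 3 gives Gram operators of $|g_n|^2$ with norms at most

$$C(1+n)^d\,2^{n(2\nu+(d-1)/p-4)}\,\|f\|_{C^{k+2}} .$$

The exponent is negative, so these operators are summable in the Schatten $p$-norm. Their sum is a Gram operator of $f$ on $\mathcal X$. □

### 2.4 The Obstruction for Arbitrary Kernels

Fix a kernel and suppose that $d\ge4p+1$, so that $d\ge9$. Constants may now depend on the kernel. Sobolev spaces of operator-valued functions refer to the Hilbert–Schmidt norm, for which Plancherel's theorem holds.

Let $b\ge0$ be a smooth radial function that is positive exactly on the open unit ball. Put $B(x)=b(x)\,\phi(x)\otimes\phi(x)$, extended by zero. Although $B$ is only measurable, suitable averages of it are smooth.

**Lemma 4.** *There are orthonormal coordinates $x=(z,w)\in\mathbb R^4\times\mathbb R^{d-4}$, with $z=(z_0,z')$, such that*

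$$G(z)=\int B(z,w)\,dw\qquad\text{and}\qquad\Gamma(z_0)=\int G(z_0,z')\,dz'$$

*belong to $H^{(d-4)/2}(\mathbb R^4)$ and $H^{(d-1)/2}(\mathbb R)$, respectively.*

*Proof.* For an orthogonal matrix $O$, the marginal of $B\circ O$ on the first $m$ coordinates has Fourier transform $\xi\mapsto\widehat B(O(\xi,0))$. This transform is bounded. Averaging over Haar measure and using polar coordinates gives

$$\int\!\!\int_{\mathbb R^m}|\xi|^{d-m}\|\widehat B(O(\xi,0))\|_2^2\,d\xi\,dO=c_{d,m}\int_{\mathbb R^d}\|\widehat B(\xi)\|_2^2\,d\xi<\infty .$$

Thus almost every $O$ works for both $m=4$ and $m=1$. □

Fix these coordinates. Both $G$ and $\Gamma$ are compactly supported, PSD, and bounded in trace norm. We have $G\in H^2$ and $\Gamma\in H^4$. We fix representatives of their weak derivatives, taking $\Gamma$ to be $C^3$.

**Lemma 5.** *There is a set $Z\subset\mathbb R^4$ of full measure with the following property. Suppose that $Q\succeq0$ is bounded and $f_Q(z,w)=\varphi(z)$ on $\mathcal X$. If $a\in Z$ and*

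$$\varphi(a+v)=q(Dv)+O(|v|^5)$$

*for an invertible matrix $D$, then $Q\,\partial_0G(a)=Q\,\partial_0^2G(a)=0$.*

*Proof.* We first check that a quadratic form $P$ with $P^2\le Cq$ is zero. On the $(z_0,z_i)$-plane we have $q=z_0^4$, so $P$ has no terms $z_i^2$ or $z_0z_i$ for $i=1,2,3$. Hence

$$P=c_0z_0^2+c_1z_2z_3+c_2z_3z_1+c_3z_1z_2 .$$

The form $q$ vanishes at the four points with $z_0=1$, $z'\in\{\pm1\}^3$ and $z_1z_2z_3=1$. At these points $P=c_0+\sum_{i=1}^3c_iz_i$. They are affinely independent, so $P=0$.

Since $G\in H^2$, Plancherel's theorem and dominated convergence show that

$$\delta^{-2}\Big(G(a+\delta v)-G(a)-\delta\,\partial_vG(a)-\tfrac{\delta^2}2\,\partial_v^2G(a)\Big)\longrightarrow0 \tag{6}$$

in $L^2$ of $(a,v)\in\mathbb R^4\times\{|v|\le1\}$ as $\delta\to0$. Choose a sequence of $\delta$ along which the convergence holds almost everywhere. Let $Z$ be the set of $a$ for which it holds for almost every $v$. This set does not depend on $Q$.

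For $Q$ as in the statement,

$$\|Q^{1/2}G(z)\|_2^2=\langle Q,G(z)^2\rangle\le C\langle Q,G(z)\rangle\le C\varphi(z).$$

Thus $\|Q^{1/2}G(a+\delta v)\|_2^2\le C\delta^4(q(Dv)+o(1))$. Comparison with (6) shows that $Q^{1/2}$ annihilates the constant and linear terms, and that

$$\|Q^{1/2}\partial_v^2G(a)\|_2^2\le Cq(Dv).$$

These conclusions hold for almost every $|v|\le1$, and hence for all $v$. Each matrix entry of $Q^{1/2}\partial_v^2G(a)$ is a quadratic form in $v$, so it vanishes by the first paragraph. □

*Proof of Theorem 1(b).* We begin with the second assertion. Suppose that $[f]_{K,p}\le\|f\|_*$ for all nonnegative polynomials.

(Typical Offsets) Let $\eta$ be a real Schwartz function with $\widehat\eta=1$ on $[-1,1]$. Put $\eta_\delta=\delta^{-1}\eta(\cdot/\delta)$ and $A_\delta=\Gamma*\eta_\delta^{(4)}$. The trace bound on $\Gamma$ gives

$$\|A_\delta(t)\|_1\le C\delta^{-4}\quad\text{for all }t. \tag{7}$$

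By Lemma 4,

$$\int\|A_\delta-\Gamma^{(4)}\|_2^2\,dt\le C\delta^{d-9}\int_{|\xi|\ge1/\delta}|\xi|^{d-1}\|\widehat\Gamma(\xi)\|_2^2\,d\xi=o(\delta^{d-9}).$$

Consequently, along a fixed sequence $\delta\to0$ and for almost every $t$,

$$\|A_\delta(t)-\Gamma^{(4)}(t)\|_2=o(\delta^{(d-9)/2}). \tag{8}$$

Let $T$ be the set of $t\in(-1,1)$ that satisfy (8) and the following conditions:

- $t$ is a Lebesgue point of $\Gamma^{(4)}$;
- $(t,z')\in Z$ for almost every $z'$;
- $\Gamma^{(i)}(t)=\int\partial_0^iG(t,z')\,dz'$ for $i=1,2$.

By the Lebesgue differentiation theorem and Fubini's theorem, $T$ has full measure in $(-1,1)$.

(Limit Operators) We show that for each $t\in T$ there is $Q_t\succeq0$ in the Schatten $p$-class with

$$f_{Q_t}=(z_0-t)^4,\qquad Q_t\Gamma'(t)=Q_t\Gamma''(t)=0. \tag{9}$$

Consider the closed linear span of the operators $\partial_0^iG(t,z')$, where $i=1,2$ and $(t,z')\in Z$. It contains $\Gamma'(t)$ and $\Gamma''(t)$. By separability, countably many such points $z'_{(1)},z'_{(2)},\dots$ give the same closed span.

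Let $\pi_n$ be a univariate polynomial with simple roots at all the values taken by the coordinates of $z'_{(1)},\dots,z'_{(n)}$. Define the nonnegative polynomial

$$\varphi_n(z)=q\big(z_0-t,\ \varepsilon_n\pi_n(z_1),\ \varepsilon_n\pi_n(z_2),\ \varepsilon_n\pi_n(z_3)\big). \tag{10}$$

Choose $\varepsilon_n>0$ so small that $\varphi_n$ is within $1/n$ of $(z_0-t)^4$, both in $\|\cdot\|_*$ and uniformly on $\mathcal X$. By assumption, the $\varphi_n$ have Gram operators $R_n$ that are bounded in the Schatten $p$-norm. Lemma 5 applies to $\varphi_n$ at $(t,z'_{(l)})$ for every $l\le n$, and gives

$$R_n\,\partial_0^iG(t,z'_{(l)})=0,\qquad i=1,2 .$$

The Schatten $p$-class is reflexive, so a subsequence of $R_n$ converges weakly to some $Q_t$. Testing against rank-one operators shows that $Q_t\succeq0$, that $f_{Q_t}=(z_0-t)^4$, and that $Q_t\,\partial_0^iG(t,z'_{(l)})=0$ for all $l$. Passing to the closed span proves (9).

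(Fourth Derivative) The set $\{(t,Q_t):t\in T\}$ is an uncountable subset of a separable metric space, so it has a nonisolated point. Thus there are $t,t_n\in T$ with $t_n\ne t$, $t_n\to t$ and $\|Q_{t_n}-Q_t\|_p\to0$.

Put $\omega_n(s)=(s-t)(t_n-s)$. This quadratic vanishes at $t$ and $t_n$, so integration by parts gives

$$\int_t^{t_n}\omega_n\Gamma^{(4)}\,ds=\Big[-\omega_n'\Gamma''+\omega_n''\Gamma'\Big]_t^{t_n}.$$

Multiply on the left by $Q_t$ and on the right by $Q_{t_n}$. Every boundary term vanishes by (9) and self-adjointness. Now divide by $\int_t^{t_n}\omega_n$. Since $t$ is a Lebesgue point, the resulting averages of $\Gamma^{(4)}$ converge to $\Gamma^{(4)}(t)$. Therefore

$$Q_t\,\Gamma^{(4)}(t)\,Q_t=0 .$$

It follows that $\langle e,\Gamma^{(4)}(t)e\rangle=0$ for every eigenvector $e$ of $Q_t$ with nonzero eigenvalue. Hence

$$\langle Q_t^\tau,\Gamma^{(4)}(t)\rangle=0\quad\text{for every }\tau>0. \tag{11}$$

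(Contradiction) Let $\Omega$ be the marginal of $b$ on the coordinate $z_0$. It is smooth, compactly supported and positive on $(-1,1)$. By (9), $\langle Q_t,\Gamma(s)\rangle=\Omega(s)(s-t)^4$ almost everywhere. Thus

$$\langle Q_t,A_\delta(t)\rangle\longrightarrow24\,\Omega(t)>0. \tag{12}$$

On the other hand, fix $\theta>0$ and set $\tau=\theta\delta^4$. By (11), followed by (2), (7) and (8),

$$\begin{aligned}\langle Q_t,A_\delta(t)\rangle&=\langle Q_t-Q_t^\tau,A_\delta(t)\rangle+\langle Q_t^\tau,A_\delta(t)-\Gamma^{(4)}(t)\rangle\\&\le C\theta+(\theta\delta^4)^{1-p/2}\|Q_t\|_p^{p/2}\;o(\delta^{(d-9)/2})\\&=C\theta+o(\delta^{(d-4p-1)/2}).\end{aligned}$$

The last term tends to zero because $d\ge4p+1$. Since $\theta$ is arbitrary, this contradicts (12). The second assertion is proved.

(A Single Function) By an affine change of variables, the second assertion holds for the restriction of $K$ to any subcube. Choose nonnegative $\beta_n\in C_c^\infty(\mathbb R^d)$ with disjoint supports in $\mathcal X$, such that $\beta_n=1$ on a cube $\mathcal X_n$.

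Apply the assertion on $\mathcal X_n$ to the norm $P\mapsto n2^n\|\beta_nP\|_{C^n}$. After rescaling, we obtain a nonnegative polynomial $P_n$ with $\|\beta_nP_n\|_{C^n}=2^{-n}$, all of whose Gram operators on $\mathcal X_n$ have Schatten $p$-norm greater than $n$.

The function $f=\sum_n\beta_nP_n$ is smooth, nonnegative and compactly supported. A Gram operator of $f$ is also one of $P_n$ on $\mathcal X_n$ for every $n$. Therefore $[f]_{K,p}=\infty$. □

## 3 Algorithm

Let $l(x,y,\cdot)$ be a nonnegative, convex and $1$-Lipschitz loss. Denote by $L$ the expected loss, with $L(0)<\infty$, and by $L_n$ the empirical loss on an i.i.d. sample $(X_i,Y_i)_{i=1}^n$ with inputs in $\mathcal X$. Consider

$$\hat Q=\operatorname*{argmin}_{Q\succeq0}\ L_n(f_Q)+\lambda\|Q\|_2^2,\qquad\hat f=f_{\hat Q}. \tag{13}$$

This is the estimator of Marteau-Ferey et al. [9], who also pointed out that the representer theorem stated in [1] is incorrect. Their Theorem 1 shows that $\hat f(x)=\sum_{i,j}M_{ij}K(x,X_i)K(x,X_j)$ for a PSD matrix $M$. Thus (13) is a convex program over $n\times n$ matrices.

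**Corollary 6.** *Let $p,\nu,k$ be as in Theorem 1(a). Use $K=K_\nu$ and $\lambda=n^{1/p-1}$ in (13). For every data distribution and every nonnegative $f\in C^{k+2}([-2,2]^d)$,*

$$\mathbb E\,L(\hat f)\le L(f)+C\big(1+\|f\|_{C^{k+2}}^p\big)\,n^{-1/p}.$$

*In particular, the rate is $n^{-1/2}$ for $d\le8$. For $d\ge9$, every exponent smaller than $4/(d-1)$ is attained.*

*Proof.* We use the stability argument of Bousquet and Elisseeff [3]. The objective in (13) is $2\lambda$-strongly convex. Replacing one observation changes it by a $(2/n)$-Lipschitz function, and so moves $\hat Q$ by at most $1/(\lambda n)$. Exchanging an observation with an independent copy gives $\mathbb E[L(\hat f)-L_n(\hat f)]\le1/(\lambda n)$.

Let $Q$ be the Gram operator of $f$ from Theorem 1(a). Comparing $\hat Q$ with $Q^\tau$ and using (2), we get

$$\mathbb E\,L(\hat f)\le L(f)+\tau+\lambda\tau^{2-p}\|Q\|_p^p+\frac1{\lambda n}.$$

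Take $\tau=n^{-1/p}$. □

## 4 Illustrations

The exponential kernel $e^{-|x-x'|}$ has $\nu=1/2$. It therefore represents every nonnegative $C^7$ function on $\mathbb R^d$, restricted to $\mathcal X$, with a Hilbert–Schmidt operator when $d\le6$. In particular, it represents the form (1). A kernel with a $C^2$ feature map, such as the Gaussian kernel, cannot represent this form with any bounded operator. Indeed, the Taylor expansion of $Q^{1/2}\phi$ at the origin would write $q$ as a sum of squares of quadratic forms.

The function $z_0^4$ explains the threshold informally. It is a single square, but the arbitrarily small perturbations (10) rule out that representation. The alternative is to cut it into pieces of width $r$ at distance $r$ from the hyperplane $z_0=0$. At each dyadic scale there are about $r^{-(d-1)}$ pieces of size $r^4$. Their $p$-th powers are summable exactly when $d<4p+1$.

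Finally, let $d\ge9$ and suppose that the RKHS contains $C^\infty(\mathcal X)$, as it does for every Matérn kernel. Take $f$ from Theorem 1(b) with $p=2$. For every $\varepsilon>0$, the function $f+\varepsilon$ is the square of a smooth function and belongs to $\mathcal S$, while $f$ does not. Thus $\mathcal S$ is not closed in the RKHS of $K^2$, the space in which the learning problem of [1] is posed.

## 5 Future Work

The range $1\le p<2$, which includes the trace norm, is not settled here. Theorem 1(b) excludes $d\ge9$ for these norms, but their thresholds may be lower. The degrees of the polynomials (10) are unbounded, so polynomials of a fixed degree may have a higher threshold. We have also not determined the largest admissible Matérn order in each dimension. Lastly, Theorem 1(b) concerns representation, and it remains open whether another kernel can improve the statistical exponent in Corollary 6.
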